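# The Price of Reward Shaping in Active Feature Acquisition: Tight Bounds for Two Dense Rewards with Balanced Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning methods for *active feature acquisition* (AFA) often replace the final prediction loss with a reward paid after every acquisition. The AFABench benchmark includes two such methods, OL and ODIN, and warns that their rewards may favor myopic policies. We determine how much accuracy an exact maximizer of each undiscounted reward can lose. We assume a balanced binary label, unit costs, a hard budget $B$ and the Bayes predictor, and we measure the *advantage*, which is twice the accuracy minus one.

If the features are conditionally independent given the label, every OL-optimal policy comes within $2k/\sqrt B$ of the best advantage attainable with $k$ acquisitions. A budget of order $k^2$ is necessary in the worst case, even when myopic selection needs only $k$. Without conditional independence, a larger budget does not improve the asymptotic worst case. When $k$ acquisitions suffice for perfect prediction, the worst-case advantage of an OL-optimal policy is $(1+o(1))/\sqrt{k\ln k}$ as $k\to\infty$, uniformly in $B\ge k$. For ODIN, the same worst case is exactly $1-(1-1/k)^{B-k+1}$.

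## 1 Introduction

A classifier that pays for its inputs must decide, one feature at a time, what to observe next. This problem, known as AFA, is a Markov decision process whose terminal reward is the negative prediction loss [4]. That reward is sparse, so several reinforcement learning (RL) methods use a dense one instead. Opportunistic Learning (OL) [2] pays for the distance by which an acquisition moves the prediction. ODIN [3] pays, at every step, the predicted probability of the true class.

AFABench [1] compares both methods with myopic selection by conditional mutual information (CMI). Its authors remark that shaped rewards can push learning toward myopic strategies, and they attribute several failures of RL to unstable training. This leaves open how far better training could improve these methods. We answer this in the worst case by studying policies that maximize the shaped rewards exactly.

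It is well known that shaping can change the optimal policy unless it is potential-based [5]. For Bayesian beliefs, Bregman divergences are potential-based in expectation [6], and they have recently been used as AFA rewards [7]. The OL reward is instead the *surprise* of Ely, Frankel and Kamenica [8], who show that a surprise-maximizing designer need not reveal the state. Its maximum over martingales was studied by Mertens and Zamir [9] and De Meyer [10]. In these works the belief process is designed freely, whereas an AFA policy is limited to the features of a dataset.

The closest quantitative result is due to Kontorovich [11]. He proves that two product measures with marginal total variation distances $\delta_1,\dots,\delta_n$ are at distance at least $0.1798\min\{1,\|\delta\|_2\}$. He also shows that the marginal distances leave a factor of order $\sqrt n$ undetermined. These statements concern a fixed set of features. They do not say which features an adaptive reward maximizer selects, or whether a larger budget repairs its choice. We know of no earlier tight accuracy guarantee for maximizers of the OL or ODIN reward.

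Under the assumptions of Section 2.3, our contributions are:

- For conditionally independent features, OL needs a **quadratically larger budget** in the worst case, and a quadratically larger budget suffices for any fixed tolerance. We also find the sharp constant below this threshold (Theorem 3.1).
- For general features, the accuracy of OL can be **close to chance at any prescribed budget**, although the myopic policy is perfect after $k$ acquisitions. We determine the worst case up to a factor $1+o(1)$ as $k\to\infty$ (Theorem 3.2).
- We give the **exact worst case for ODIN** when $k$ acquisitions suffice for perfect prediction (Theorem 4.1).

We also consider the benchmark's noiseless eight-class dataset CUBE-NM. With at least two contexts and $B\ge12$, no OL-optimal policy acquires the context first (Proposition 3.3).

## 2 Problem Formulation

### 2.1 Notation

A *dataset* is a joint distribution of features $\mathbf x=(\mathbf x_1,\dots,\mathbf x_d)$ and a label $\mathbf y\in\{-1,+1\}$. A policy with budget $B$ takes $B$ steps and may be randomized. Each step acquires an unobserved feature or is idle. An idle step is treated as the acquisition of a constant feature.

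Let $S_t$ be the set acquired after $t$ steps. Let $\mathcal F_t$ be generated by the policy's random seed and its first $t$ observations. We write

$$M_t=\mathbb E[\mathbf y\mid\mathcal F_t],\qquad D_t=M_t-M_{t-1},\qquad \operatorname{adv}(\pi)=\mathbb E|M_B|.$$

The accuracy of $\pi$ is $(1+\operatorname{adv}(\pi))/2$. We denote by $\mathrm{OPT}_k$ the largest advantage attainable with budget $k$. The *myopic policy* always acquires a feature $i$ maximizing $I(\mathbf y;\mathbf x_i\mid x_S)$. Finally, $\mu=\mathbb E|Z|\approx0.798$, where $Z$ is standard normal.

### 2.2 Shaped Rewards

**OL.** The reward is the norm of the change in the vector of class probabilities. With two classes, every norm gives a constant multiple of $|D_t|$. A policy is therefore *OL-optimal* if it maximizes

$$V(\pi)=\sum_{t=1}^B\mathbb E|D_t|.$$

We write $V_B$ for the maximum. The triangle inequality gives $V_B\ge\mathrm{OPT}_B$.

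**ODIN.** Under a hard budget, the reward at step $t$ is $(1+\mathbf yM_t)/2$, which has mean $(1+\mathbb EM_t^2)/2$. A policy is therefore *ODIN-optimal* if it minimizes $\sum_{t=1}^B\mathbb E[1-M_t^2]$.

### 2.3 Scope of the Analysis

We follow the main hard-budget protocol of [1]: costs are one, there is no soft-budget penalty, and rewards are not discounted. We replace the learned predictor with the Bayes predictor, so that any loss is due to the reward. Features take finitely many values. Except in Section 3.3, the label is uniform on $\{-1,+1\}$.

## 3 The Price of the OL Reward

### 3.1 DRIP: Conditionally Independent Features

The dataset DRIP has parameters $0<\rho<\delta<\sqrt\rho<1$ and two kinds of features, all independent given the label.

- There are $k$ *erasure* features. Each equals $\mathbf y$ with probability $\rho$ and $0$ otherwise.
- There are $B$ *noisy* features. Each equals $\mathbf y$ with probability $(1+\delta)/2$ and $-\mathbf y$ otherwise.

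These are close relatives of the two families compared in [11, Theorem 2]. A noisy feature moves the prediction more on average, but successive moves largely cancel. The OL reward does not account for this cancellation. The next theorem shows that DRIP is asymptotically the worst conditionally independent dataset.

**Theorem 3.1.** *Let $B\ge k\ge1$, fix $\beta\in(0,1)$, and put $\Lambda=\ln\frac1{1-\beta}$. Consider datasets whose features are conditionally independent given the label, and OL-optimal policies $\pi$ with budget $B$.*

*(a) Every such policy satisfies $\operatorname{adv}(\pi)\ge\mathrm{OPT}_k-2k/\sqrt B$.*

*(b) There is such a dataset on which the myopic policy has advantage $\beta$ with budget $k$, while every such $\pi$ has $\operatorname{adv}(\pi)\le\Lambda\sqrt B/k$.*

*(c) If $k\to\infty$ and $k\le B=o(k^2)$, then the infimum of $\operatorname{adv}(\pi)$ over all such policies and datasets with $\mathrm{OPT}_k\ge\beta$ is*

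$$(1+o(1))\,\mu\Lambda\,\frac{\sqrt B}{k}.$$

The proof is in Appendix A. By (a), a budget of at least $4k^2/\varepsilon^2$ brings OL within $\varepsilon$ of every policy with budget $k$. By (b), the exponent of $k$ cannot be lowered.

For a concrete example, take DRIP with $k=B=100$, $\rho=0.03$ and $\delta=0.031$. The myopic policy has accuracy above $97\%$, as does static selection of the erasure features. Every OL-optimal policy has accuracy at most $65.5\%$.

The main difficulty in (a) and (c) is adaptivity. A step with little immediate reward may be valuable because it steers later steps. We show that one step can always be replaced with a simulated observation at small cost. In particular, $V_n-V_{n-1}\le2/\sqrt n$ on every conditionally independent dataset (Lemma A.2).

### 3.2 VAULT: General Features

The dataset VAULT offers two routes, and the budget covers only one of them. The first consists of $k$ features whose parity is the label. Each of them also leaks the label with a small probability, which attracts the myopic policy. The second consists of $B-k+1$ keys that together decrypt $k-1$ decoy features. The decoys move the prediction by more than one in total, but they say little about the label. Appendix B gives the construction and proves the following result.

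**Theorem 3.2.** *Consider OL-optimal policies $\pi$ with budget $B\ge k$, on datasets with $\mathrm{OPT}_k=1$. As $k\to\infty$, uniformly in $B$,*

$$\inf\operatorname{adv}(\pi)=\frac{1+o(1)}{\sqrt{k\ln k}}.$$

*The same holds if we only allow datasets on which the myopic policy is perfect with budget $k$.*

The worst-case dataset depends on both $k$ and $B$. On it, an OL-optimal policy plans far ahead to reach the decoys. The bias of the OL reward is therefore not simply a pull toward myopic selection.

### 3.3 Feature Order on CUBE-NM

Noiseless CUBE-NM [1] has eight equally likely classes and a context feature that is independent of the label. The context selects one of $n_c$ blocks uniformly, and each block has ten features. The selected block determines the label, and each of its coordinates equals $0.5$ for some classes but not for all. Every other block is constantly $0.5$.

The benchmark reports that its OL agent does not always acquire the context first. It also reports that the agent selects the context less consistently as the budget grows to 14. At that budget, an exact maximizer would not acquire it first either.

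**Proposition 3.3.** *Consider noiseless CUBE-NM with $n_c\ge2$, unit costs, the Bayes predictor and $B\ge12$. For any norm in the OL reward, every OL-optimal policy acquires the context first with probability zero.*

*Proof.* Let $\sigma$ be a deterministic policy that maximizes the reward on the ten features of a known active block. Let $U$ be its expected reward and $i$ its first coordinate. A policy that starts with the context earns at most $U$.

Instead, acquire coordinate $i$ of block 1, then acquire the context, and then follow $\sigma$ in the active block. This takes at most 12 steps. If block 1 is active, one point is inserted into the belief path of $\sigma$, which cannot shorten the path. Otherwise, the first observation is $0.5$ and makes the belief non-uniform, and the context makes it uniform again. This adds a round trip of positive length, so the expected reward exceeds $U$. ∎

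This does not identify the cause of the behavior observed in [1]. It shows that a delayed context is not, by itself, evidence of failed training.

## 4 The Price of the ODIN Reward

ODIN values information more when it arrives early. It can therefore spend steps on weak features that pay immediately, until too few steps remain for a group of jointly informative features. Unlike the bias of OL, this effect decays exponentially in $B/k$ without any independence assumption.

**Theorem 4.1.** *Let $B\ge k\ge1$. Over ODIN-optimal policies $\pi$ with budget $B$, on datasets with $\mathrm{OPT}_k=1$,*

$$\inf\operatorname{adv}(\pi)=1-\left(1-\frac1k\right)^{B-k+1}.$$

The proof is in Appendix C. At $B=k$ the worst-case advantage is $1/k$, which is below that of OL for large $k$. However, $B\ge k+k\ln(1/\varepsilon)$ already guarantees advantage $1-\varepsilon$.

## 5 Conclusion

We determined worst-case limits on what exact optimization of the two dense rewards in AFABench can achieve for balanced binary labels. There are two lessons. (i) When perfect prediction is possible, a moderate increase in budget compensates for the ODIN reward. (ii) The OL reward requires a quadratic increase under conditional independence, and no increase suffices in general.

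Squaring the OL reward removes this problem when perfect prediction is within budget, by the standard identity $\sum_t\mathbb ED_t^2=\mathbb EM_B^2$. We have not determined the optimal dependence on $\varepsilon$ in the budget $4k^2/\varepsilon^2$. Our guarantees also do not cover more than two classes, soft budgets or learned predictors.

## A Proof of Theorem 3.1

Here and in Appendix B we use Hoeffding's lemma: if $X$ lies in an interval of length $\ell$, then $\ln\mathbb Ee^X\le\mathbb EX+\ell^2/8$. When one policy is run after another, it reads previously acquired features from memory and idles on those steps.

**Notation.** For a policy with budget $n$, define

$$p_t=\frac{1+M_t}2,\qquad q_t=1-p_t,\qquad h_t=\sqrt{1-M_t^2},$$

$$b_t=\mathbb E\big[|D_t|\mid\mathcal F_{t-1}\big],\qquad W_s=\mathbb E\Big[\sum_{t>s}b_t\,\Big|\,\mathcal F_s\Big].$$

Cauchy–Schwarz and the orthogonality of martingale increments give

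$$W_s\le\sqrt n\,h_s,\qquad V_n\le\sqrt n.\tag{1}$$

Let $P_i^\pm$ be the law of $\mathbf x_i$ given $\mathbf y=\pm1$. Put

$$\delta_i=\mathbb E\big|\mathbb E[\mathbf y\mid\mathbf x_i]\big|,\qquad\kappa_i=\mathbb E\big[\mathbb E[\mathbf y\mid\mathbf x_i]^2\big].$$

Then $\delta_i$ is the total variation distance between $P_i^+$ and $P_i^-$, and $\delta_i^2\le\kappa_i$. We write $\delta(T)$ and $\kappa(T)$ for sums over a set $T$. Features are conditionally independent throughout this appendix.

### A.1 One-step estimates

**Lemma A.1.** *Suppose step $t$ acquires feature $i$ and $M_{t-1}=m$. Then:*

*(i) $b_t=\delta_i(1-m^2)$.*

*(ii) $\mathbb E[D_t^2\mid\mathcal F_{t-1}]$ is at most $2\kappa_i$, and it is at least $\kappa_i/4$ if $|m|\le1/2$.*

*(iii) $\mathbb E[1-|M_t|\mid\mathcal F_{t-1}]\ge(1-\delta_i)(1-|m|)$.*

*(iv) For every policy with budget $n$ and every $s$, we have $W_s\le2V_n$.*

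*Proof.* For (i)–(iii) we may assume $|m|<1$. Let $P_m=\frac{1+m}2P_i^++\frac{1-m}2P_i^-$. The value $o$ is observed with probability $P_m(o)$, and then

$$D_t=\frac{1-m^2}{2}\cdot\frac{P_i^+(o)-P_i^-(o)}{P_m(o)}.$$

This gives (i). Since $(1-|m|)P_0\le P_m\le(1+|m|)P_0$, the conditional second moment lies between $(1-|m|)^2(1+|m|)\kappa_i$ and $(1-|m|)(1+|m|)^2\kappa_i$. This gives (ii).

The left side of (iii) equals $\sum_o\min\{(1+m)P_i^+(o),(1-m)P_i^-(o)\}$, which is at least $(1-|m|)(1-\delta_i)$.

For (iv), fix the seed. For a history $\omega$ of observations, let $w^\pm(\omega)=\Pr(\omega,\mathbf y=\pm1)$. By (i),

$$V(\pi)=\sum_{\omega}\delta_{\pi(\omega)}\,\varphi\big(w^+(\omega),w^-(\omega)\big),\qquad\varphi(u,v)=\frac{4uv}{u+v},\tag{2}$$

where the sum is over reachable histories of length less than $n$.

The continuation of $\pi$ after step $s$ can also be run from the empty state. Let $P^\pm(\omega)$ be the likelihoods of its histories. Their weights are $(p_sP^+(\omega),q_sP^-(\omega))$ when it is run after step $s$, and $(P^+(\omega)/2,P^-(\omega)/2)$ when it is run from the empty state. The function $\varphi$ is nondecreasing in both arguments and homogeneous of degree one. The first value is therefore at most twice the second, and the second is at most $V_n$. ∎

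### A.2 Removing one acquisition

**Lemma A.2.** *For every policy $\sigma$ with budget $n\ge1$ and every $\theta\in(0,1]$,*

$$n\big(V(\sigma)-V_{n-1}\big)\le V(\sigma)+\theta^{-3}(2V_n)^{1-\theta}n^{\theta/2}\operatorname{adv}(\sigma).$$

*In particular, $V_n-V_{n-1}\le2/\sqrt n$.*

*Proof.* Both sides are affine under mixtures of policies, so assume that $\sigma$ is deterministic. When $h_{s-1}>0$, put $A_s=p_s/p_{s-1}$ and $A_s'=q_s/q_{s-1}$. Put $\ell_s=\ln(A_s/A_s')$ if $h_s>0$, and $\ell_s=0$ otherwise.

**Step 1: simulating step $s$.** Let $\sigma_s$ follow $\sigma$, except that it skips step $s$. It draws a value $o$ from the predictive law $P_{M_{s-1}}$ of the skipped feature $i$, and it continues as if it had observed $o$. It idles if its record becomes impossible under $\sigma$. This policy has budget $n-1$.

Consider a history $\omega$ of $\sigma$ of length $t\ge s$ with $h_t>0$. Under $\sigma_s$, the factor $P_i^\pm(o)$ in its weights is replaced by $P_{M_{s-1}}(o)$. Its weights therefore become $w^+(\omega)/A_s$ and $w^-(\omega)/A_s'$. The new factor does not depend on the label, so these weights give the true posterior of $\sigma_s$, and (2) applies. Moreover,

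$$\varphi\Big(\frac{p_t}{A_s},\frac{q_t}{A_s'}\Big)=\frac{\varphi(p_t,q_t)}{R_{s,t}},\qquad R_{s,t}=q_tA_s+p_tA_s'.$$

Histories with $h_t=0$ contribute nothing to $V(\sigma)$ and a nonnegative amount to $V(\sigma_s)$. We omit them from the sums below. Taking all expectations under $\sigma$, we obtain

$$V(\sigma)-V_{n-1}\le V(\sigma)-V(\sigma_s)\le\mathbb Eb_s+\sum_{t=s}^{n-1}\mathbb E\big[b_{t+1}(1-1/R_{s,t})\big].\tag{3}$$

**Step 2: summing over $s$.** Apply Hoeffding's lemma to a variable that equals $\ln A_s$ with probability $q_t$ and $\ln A_s'$ with probability $p_t$. This gives

$$1-1/R_{s,t}\le\ln R_{s,t}\le q_t\ln A_s+p_t\ln A_s'+\ell_s^2/8.$$

For fixed $t$, the first two terms telescope over $s\le t$. By concavity of the logarithm, their sum satisfies

$$q_t\ln(2p_t)+p_t\ln(2q_t)\le\ln(4p_tq_t)\le0.$$

Summing (3) over $s=1,\dots,n$ therefore yields

$$n\big(V(\sigma)-V_{n-1}\big)\le V(\sigma)+\frac18\sum_{s=1}^n\mathbb E[\ell_s^2W_s].\tag{4}$$

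**Step 3: bounding the remainder.** By (1) and Lemma A.1(iv),

$$W_s\le(2V_n)^{1-\theta}n^{\theta/2}h_s^\theta.\tag{5}$$

Condition on $\mathcal F_{s-1}$ with $h_{s-1}>0$, and drop the index $s$. Put $Q=h_s/h_{s-1}=\sqrt{AA'}$ and $\bar A=\max\{A,A'\}$. We have $\bar A\ge1$, because $p_{s-1}A+q_{s-1}A'=1$.

If $Q>0$, then $Q=\bar Ae^{-|\ell|/2}$. The inequality $x^2e^{-x}\le(1-e^{-x})^2$ at $x=\theta|\ell|/2$ then gives

$$Q^\theta\ell^2\le\frac4{\theta^2}\,\bar A\,\big(1-e^{-|\ell|/2}\big)^2=\frac4{\theta^2}\big(\sqrt A-\sqrt{A'}\big)^2.$$

The outer inequality is trivial if $Q=0$. Since $\mathbb EA=\mathbb EA'=1$ and $Q^\theta\le1-\theta+\theta Q$, it follows that

$$\mathbb E[Q^\theta\ell^2]\le\frac8{\theta^2}(1-\mathbb EQ)\le\frac8{\theta^3}(1-\mathbb EQ^\theta).$$

Multiply by $h_{s-1}^\theta$, remove the conditioning, and sum over $s$. The right side telescopes, so

$$\sum_s\mathbb E[\ell_s^2h_s^\theta]\le\frac8{\theta^3}\,\mathbb E[1-h_n^\theta]\le\frac8{\theta^3}\,\mathbb EM_n^2\le\frac8{\theta^3}\operatorname{adv}(\sigma).$$

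Together with (4) and (5), this proves the first claim. For the second, take $\theta=1$ and an OL-optimal $\sigma$, and use (1). ∎

### A.3 Proof of parts (a) and (b)

**Part (a).** Run $\pi$, followed by a budget-$k$ policy with advantage $\mathrm{OPT}_k$. The combined policy has $\mathbb E|M_{B+k}|\ge\mathrm{OPT}_k$. Its last $k$ steps earn at least $\mathbb E|M_{B+k}-M_B|\ge\mathrm{OPT}_k-\operatorname{adv}(\pi)$. By Lemma A.2,

$$\mathrm{OPT}_k-\operatorname{adv}(\pi)\le V_{B+k}-V_B\le2k/\sqrt B.$$

**Part (b).** Consider DRIP. At belief $0$, an erasure feature carries $\rho$ bits of information. The binary entropy satisfies $H(p)\ge4p(1-p)$, so a noisy feature carries at most $\delta^2<\rho$ bits. With budget $k$, the myopic policy thus acquires erasure features until the label is revealed or the budget runs out. Its advantage is $1-(1-\rho)^k$.

Fix a belief $m$ with $|m|<1$. Let $G_j>0$ be the expected value of $1-M^2$ after $j$ noisy features. One noisy feature multiplies $1-m^2$, in expectation, by $(1-\delta^2)/(1-m^2\delta^2)$. Hence $G_{j+1}\ge(1-\delta^2)G_j$. By Lemma A.1(i), acquiring $n$ noisy features earns $U_n=\delta\sum_{j<n}G_j$. These two facts give $G_0-G_{n-1}\le\delta U_{n-1}$.

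We claim that only noisy features are optimal at any state with $|m|<1$ and $n\ge1$ steps left. At least $n$ of them are still available. By induction on $n$, an idle step has value $U_{n-1}<U_n$, and an erasure feature has value $\rho G_0+(1-\rho)U_{n-1}$. The latter falls short of $U_n$ by

$$\delta G_{n-1}-\rho G_0+\rho U_{n-1}\ge(\delta-\rho)G_{n-1}+\rho(1-\delta)U_{n-1}>0.$$

This proves the claim. Every OL-optimal policy therefore acquires the $B$ noisy features, and

$$\operatorname{adv}(\pi)^2\le\mathbb EM_B^2\le1-(1-\delta^2)^B\le B\delta^2.$$

To finish, take $\rho=1-e^{-\Lambda/k}$ and any $\delta$ with $\rho<\delta<\min\{\sqrt\rho,\Lambda/k\}$. ∎

### A.4 A Gaussian lower bound

The next lemma supplies the constant $\mu$. It is an asymptotic martingale counterpart of Mattner's bound for i.i.d. sums [12], and we prove it by a Lindeberg-type argument.

**Lemma A.3.** *Consider a sequence of martingales $(N_t)_{t=0}^B$ with $N_0=0$, and put $\hat b_t=\mathbb E[|N_t-N_{t-1}|\mid\mathcal F_{t-1}]$. Suppose that $\sum_t\hat b_t/\sqrt B\to1$ and $\max_t\hat b_t/\sqrt B\to0$ in probability. Then $\liminf\mathbb E|N_B|\ge\mu$.*

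*Proof.* **Step 1: one increment.** Let $f$ be convex with $|f'''|\le C$, and let $D$ have mean zero and $\mathbb E|D|\ge\zeta\ge0$. We claim that

$$\mathbb Ef(x+D)\ge f(x)+f''(x)\zeta^2/2-C\zeta^3.\tag{6}$$

The function $F(z)=f(x+z)-f(x)-f'(x)z$ is convex and has its minimum at $0$. Scaling $D$ down cannot increase $\mathbb EF(D)$, so assume $\mathbb E|D|=\zeta$. The tangents to $F$ at $\pm\zeta$, together with Taylor's theorem, give

$$F(z)\ge\big(f''(x)\zeta-C\zeta^2/2\big)|z|-f''(x)\zeta^2/2-C\zeta^3/3.$$

Taking expectations proves (6).

**Step 2: a variance schedule.** Fix $\varepsilon,\gamma\in(0,1)$. With probability tending to one, $\sum_t\min\{\hat b_t,\gamma\}^2\ge1-\varepsilon$. This is immediate if at least $\gamma^{-2}$ of the $\hat b_t$ exceed $\gamma$. Otherwise the remaining $\hat b_t$ sum to $(1-o(1))\sqrt B$, and Cauchy–Schwarz applies.

Define predictable sequences $\zeta_t\ge0$ and $v_t$ by

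$$v_0=1,\qquad\zeta_t^2=\min\{\hat b_t^2,\gamma^2,v_{t-1}-\varepsilon\},\qquad v_t=v_{t-1}-\zeta_t^2.$$

Then $\sum_t\zeta_t^3\le\gamma$, and $v_B=\varepsilon$ with probability tending to one.

**Step 3: interpolation.** Let $\psi(x,v)=\mathbb E|x+\sqrt vZ|$. This function is convex in $x$ and satisfies $\psi_v=\psi_{xx}/2$. For $v\ge\varepsilon$, both $|\psi_{xxx}|$ and $|\psi_{vv}|$ are at most a constant $C=C(\varepsilon)$. By (6) and Taylor's theorem in $v$,

$$\mathbb E[\psi(N_t,v_t)\mid\mathcal F_{t-1}]\ge\psi(N_{t-1},v_t)+\zeta_t^2\psi_v(N_{t-1},v_t)-C\zeta_t^3\ge\psi(N_{t-1},v_{t-1})-2C\zeta_t^3.$$

Hence $\mathbb E\psi(N_B,v_B)\ge\mu-2C\gamma$. Since $\psi(x,v)\le|x|+\sqrt v$, we get $\liminf\mathbb E|N_B|\ge\mu-2C\gamma-\sqrt\varepsilon$. Let $\gamma\to0$ and then $\varepsilon\to0$. ∎

### A.5 Proof of part (c)

**Step 1: the upper bound.** Use the dataset from part (b), and let $\Sigma$ be the sum of the noisy features. Then $M_B=\tanh(\Sigma\operatorname{artanh}\delta)$. Couple the noisy features with independent fair signs so that each pair differs with probability $\delta/2$. Since $B\delta=o(\sqrt B)$, this gives $\mathbb E|\Sigma|\le(\mu+o(1))\sqrt B$. Therefore

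$$\operatorname{adv}(\pi)\le\operatorname{artanh}(\delta)\,\mathbb E|\Sigma|\le(1+o(1))\,\mu\Lambda\sqrt B/k.$$

For the lower bound, it suffices to consider sequences of datasets and OL-optimal policies with $a=\operatorname{adv}(\pi)=O(\sqrt B/k)$. Write $V=V_B$. Then $V\ge\beta$, so $a>0$. Put $\eta=\sqrt a$, which tends to zero.

**Step 2: the reward is concentrated.** Let

$$\mathcal G=\Big\{\max_{t\le B}|M_t|\le\eta\ \text{ and }\ \kappa(S_B)\le\eta\Big\}.$$

Doob's inequality gives $\Pr(\max_t|M_t|>\eta)\le a/\eta=\eta$. If $i_t$ is the feature acquired at step $t$, Lemma A.1(ii) gives

$$\mathbb E\sum_t\kappa_{i_t}\mathbf 1\{|M_{t-1}|\le\eta\}\le4\,\mathbb EM_B^2\le4\eta^2.$$

By Markov's inequality, $\Pr(\mathcal G)\ge1-5\eta$.

Let $\tau$ be the first $t<B$ with $|M_t|>\eta$ or $\kappa(S_{t+1})>\eta$, and let $\tau=B$ if there is none. This is a stopping time, because $S_{t+1}$ is $\mathcal F_t$-measurable. We always have $\kappa(S_\tau)\le\eta$, and $\tau=B$ on $\mathcal G$.

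Consider a fixed set $T$ with $|T|\le B$ and $\kappa(T)\le\eta$. Acquiring $T$ in a fixed order keeps $\mathbb EM_t^2\le2\eta$, and so earns at least $(1-2\eta)\delta(T)$. Hence $\delta(S_\tau)\le V/(1-2\eta)$ always. On the other hand, Lemma A.1(i) and (iv) give

$$V=\mathbb E\Big[\sum_{t\le\tau}b_t+W_\tau\Big]\le\mathbb E\,\delta(S_\tau)+10\eta V.$$

These two bounds imply that $\delta(S_\tau)/V\to1$ in probability.

On $\mathcal G$, we have $(1-\eta^2)\delta(S_\tau)\le\sum_tb_t\le\delta(S_\tau)$ and $\max_tb_t\le\sqrt\eta=o(V)$. Lemma A.3 thus applies to $N_t=\sqrt BM_t/V$, and it yields

$$a\ge(\mu-o(1))\,V/\sqrt B.\tag{7}$$

In particular, $V=O(B/k)$.

**Step 3: a useful feature remains.** Let $\bar\delta=\max_{i\notin S_B}\delta_i$, with $\bar\delta=0$ if no feature remains. Fix an outcome in $\mathcal G$, and regard $T=S_B$ as a fixed set. The advantage of acquiring $T$ is at most $\sqrt{2\eta}$. Acquiring $T$ and then running the best budget-$k$ policy has advantage at least $\beta$. By Lemma A.1(iii),

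$$1-\beta\ge\big(1-\sqrt{2\eta}\big)(1-\bar\delta)^k.$$

Thus $\bar\delta\ge(\Lambda-o(1))/k$ uniformly on $\mathcal G$.

Let $\sigma$ run $\pi$ and then acquire a remaining feature with the largest $\delta_i$. Its additional reward is

$$\Gamma=V(\sigma)-V=\mathbb E\big[\bar\delta(1-M_B^2)\big]\ge(\Lambda-o(1))/k.\tag{8}$$

**Step 4: combining the bounds.** We have $\operatorname{adv}(\sigma)\le a+\Gamma$ and $V_{B+1}\le V+2/\sqrt B=O(B/k)$. Lemma A.2, with $n=B+1$ and $\theta=1/2$, gives

$$B\Gamma\le V+8\sqrt{2V_{B+1}}\,(B+1)^{1/4}(a+\Gamma).$$

The coefficient of $a+\Gamma$ is $o(\sqrt B)$, because $B=o(k^2)$. It follows that $(1-o(1))B\Gamma\le V+o(B/k)$. By (8), $V\ge(\Lambda-o(1))B/k$. Substituting into (7) gives $a\ge(\mu\Lambda-o(1))\sqrt B/k$. ∎

## B Proof of Theorem 3.2

Step 1 combines the duality approach to martingale variation [10] with the usual proof of the level-1 inequality [13, Chapter 5]. Step 2 adapts the Hamming-ball example for that inequality.

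**Step 1: the guarantee.** Let $a=\operatorname{adv}(\pi)$ and $s=B-k$. Switching to a perfect budget-$k$ policy after step $s$ earns at least $\mathbb E|\mathbf y-M_s|=1-\mathbb EM_s^2\ge1-a$ in the remaining steps. By optimality,

$$\sum_{t>s}\mathbb E|D_t|\ge1-a.$$

In particular, $a>0$.

Put $\xi_t=\operatorname{sign}D_t-\mathbb E[\operatorname{sign}D_t\mid\mathcal F_{t-1}]$ and $\Xi=\sum_{t>s}\xi_t$. Then $\mathbb E[M_B\xi_t]=\mathbb E[D_t\xi_t]=\mathbb E|D_t|$. Hoeffding's lemma, applied conditionally at each step, gives $\mathbb Ee^{\lambda|\Xi|}\le2e^{\lambda^2k/2}$ for $\lambda>0$.

Let $\widetilde{\mathbb E}$ denote expectation under the density $|M_B|/a$, which is at most $1/a$. By Jensen's inequality, $\lambda\widetilde{\mathbb E}|\Xi|\le\ln(2/a)+\lambda^2k/2$. Optimizing over $\lambda$ yields

$$1-a\le\mathbb E[M_B\Xi]\le a\,\widetilde{\mathbb E}|\Xi|\le a\sqrt{2k\ln(2/a)}.$$

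The function $a+a\sqrt{2k\ln(2/a)}$ is increasing on $(0,1]$. At $a=c/\sqrt{k\ln k}$ it tends to $c$, for every fixed $c>0$. Hence $a\ge(1-o(1))/\sqrt{k\ln k}$, with an error term that does not depend on $B$.

**Step 2: construction of VAULT.** Put $n=k-1$ and $L=B-k+1$. Let $\mathbf z$ be a hidden uniform vector in $\{\pm1\}^n$, and let $\Sigma=\sum_j\mathbf z_j$.

We use the binomial tail estimate [14, Section VII.6]: if $x\to\infty$ and $x=o(n^{1/6})$, then $\Pr(|\Sigma|>x\sqrt n)\sim\mu e^{-x^2/2}/x$. For $r=\sqrt{n(\ln n-1)}$, it gives $r\Pr(|\Sigma|>r)\to\mu\sqrt e>1$. For large $k$, the odd function

$$g(\mathbf z)=\frac{\operatorname{sign}(\Sigma)\,\mathbf 1\{|\Sigma|>r\}}{r\Pr(|\Sigma|>r)}$$

therefore takes values in $[-1,1]$. It satisfies $\mathbb E|g(\mathbf z)|=1/r$ and $\mathbb E[g(\mathbf z)\Sigma]>1$.

Draw $\mathbf y$ with $\mathbb E[\mathbf y\mid\mathbf z]=g(\mathbf z)$. This label is uniform. Using fresh randomness, define three kinds of features.

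- *Parity features* $(\mathbf u_i,\mathbf e_i\mathbf y)$ for $i\le k$. Here $\mathbf u\in\{\pm1\}^k$ is uniform subject to $\prod_i\mathbf u_i=\mathbf y$, and the $\mathbf e_i$ are independent Bernoulli$(\varepsilon)$ variables.
- *Keys* $\mathbf w_1,\dots,\mathbf w_L$, which are independent and uniform in $\{\pm1\}^n$.
- *Decoys* $\mathbf v_j=\mathbf z_j\prod_{l\le L}\mathbf w_{l,j}$ for $j\le n$.

**Step 3: optimal policies when $\varepsilon=0$.** Acquiring all keys and then all decoys takes $B$ steps. It reveals $\mathbf z_1,\dots,\mathbf z_n$ in turn. Each $\mathbf z_j$ is independent of the earlier observations, so its step earns at least $\mathbb E[D_{L+j}\mathbf z_j]=\mathbb E[\mathbf y\mathbf z_j]$. Hence $V_B\ge\mathbb E[g(\mathbf z)\Sigma]>1$.

Call a set $S$ *blind* if it omits at least one parity feature and at least one key. Then $\mathbf x_S$ is independent of $(\mathbf y,\mathbf z)$, so the belief is $0$.

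The joint law of the features and the label is unchanged by flipping two of the $\mathbf u_i$, by flipping coordinate $j$ of two keys, or by flipping $\mathbf v_j$ together with coordinate $j$ of one key. For blind $S$, these relabelings act transitively on the possible values of $\mathbf x_S$. The optimal continuation value at a blind state therefore depends only on $S$ and the number of steps left. It is at most $V_B$, because a policy can begin by acquiring $S$.

Now consider the first step at which the acquired set stops being blind. If there is no such step, the total reward is $0$. If it acquires the last parity feature, the total reward is $1$. If it acquires the last key, the expected reward given the preceding history is at most $V_B$. Since $V_B>1$, an optimal policy is almost surely in the last case.

As $L+k>B$, such a policy never acquires all parity features. Any set that omits a parity feature is independent of $\mathbf y$ given $\mathbf z$. Hence $M_B=\mathbb E[g(\mathbf z)\mid\mathcal F_B]$, and

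$$\operatorname{adv}(\pi)\le\mathbb E|g(\mathbf z)|=\frac1r=\frac{1+o(1)}{\sqrt{k\ln k}}.$$

**Step 4: making the myopic policy perfect.** Fix $k$ and $B$. There are finitely many deterministic policies, each defined on all histories. The reward and advantage of each are continuous at $\varepsilon=0$. Indeed, posteriors converge on histories of positive limiting probability, and the other histories make a vanishing contribution.

For small enough $\varepsilon>0$, every optimal deterministic policy is therefore also optimal at $\varepsilon=0$, and it has advantage at most $1/r+1/k$. Optimal randomized policies are mixtures of these and satisfy the same bound.

Finally, suppose that only parity features have been acquired and the label is undetermined. Every remaining parity feature has positive CMI, while every single key or decoy has CMI zero. The myopic policy thus continues with parity features, and it determines the label within $k$ steps. ∎

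## C Proof of Theorem 4.1

**Step 1: the guarantee.** We obtain the familiar recurrence for greedy submodular maximization [15], although no submodularity is assumed here. For an ODIN-optimal policy, put

$$e_t=\mathbb E[1-M_t^2],\qquad R_t=\sum_{s=t+1}^Be_s.$$

The sequence $e_t$ is nonincreasing, and $e_0=1$.

Let $0\le t\le B-k$, and switch to a perfect budget-$k$ policy after step $t$. The next $k-1$ terms of the objective are then at most $e_t$, and all later terms vanish. Optimality gives $R_t\le(k-1)e_t$.

Thus $R_0\le k-1$. For $1\le t\le B-k$, substituting $e_t=R_{t-1}-R_t$ gives $R_t\le(1-1/k)R_{t-1}$. Consequently,

$$ke_B\le R_{B-k}\le(k-1)(1-1/k)^{B-k}.$$

Since $\operatorname{adv}(\pi)\ge\mathbb EM_B^2=1-e_B$, the lower bound follows. This settles the case $k=1$.

**Step 2: a matching dataset.** Let $k\ge2$, $L=B-k+1$ and $1/k<\rho<1$. Take $k$ signs that are uniform subject to having product $\mathbf y$. Add $L$ erasure features, each of which independently reveals the label with probability $\rho$. This dataset has $\mathrm{OPT}_k=1$.

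Condition on the label, the signs and the policy's seed. As long as every erasure feature returns $0$, the policy follows a fixed list of $B$ actions. If this list contains all $k$ signs, cut it just before the last sign. In either case the resulting list has at least $k-1$ entries that are not erasure features.

Each entry contributes $(1-\rho)^i$ to the conditional expectation of $\sum_t(1-M_t^2)$, where $i$ counts the erasure features up to and including that entry. If the list contains $j$ erasure features, the total is therefore at least

$$C_j=\sum_{i=1}^j(1-\rho)^i+(k-1)(1-\rho)^j.$$

We have $C_{j+1}-C_j=(1-\rho)^j(1-k\rho)<0$, and acquiring all erasure features first attains $C_L$. An optimal policy must therefore have $j=L$ almost surely. This leaves room for only $k-1$ signs, which carry no information about the label.

Its advantage is thus $1-(1-\rho)^L$. Letting $\rho\downarrow1/k$ completes the proof. ∎
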